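\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vbl}{\operatorname{vbl}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}

\title{A short proof that Valiant's algorithm learns CNF formulas\\ from few uniform solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of recovering a $k$-CNF formula on $n$ variables from independent uniform solutions. Feng, Yang, Yu and Zhang proved that Valiant's algorithm does this exactly (1) with $O(\log n)$ samples, for formulas with small clause intersections in the local lemma regime, and (2) with $\widetilde O(n^{\exp(-\sqrt k)})$ samples, for random formulas of density at most $2^{k-\widetilde O(k^{4/5})}$. We give a short, self-contained proof of both results. It uses one consequence of the Lov\'asz local lemma and, for random formulas, one exponential moment bound. The proof also strengthens (2): the density may be as large as $2^k/(4k)^3$, and $\widetilde O(n^{(4k)^3/2^k})$ samples suffice.
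\end{abstract}

\section{Introduction}

Let $\Phi$ be a satisfiable CNF formula on a set $V$ of $n\ge k$ Boolean variables, with at most $k$ literals per clause, and let $\mu_\Phi$ be the uniform distribution on its solutions. A learner sees $T$ independent samples from $\mu_\Phi$. It \emph{learns $\Phi$ exactly} if it returns a CNF formula with the same solutions. The classical method is to keep every clause that the data do not rule out.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Valiant's algorithm}~\cite{Val84}. Given samples $X_1,\dots,X_T$, return the conjunction of all clauses on $k$ distinct variables that every $X_i$ satisfies.}}
\end{center}

\noindent
The algorithm takes time $O_k(n^kT)$. Feng, Yang, Yu and Zhang~\cite{FYYZ25} showed that exact learning can require exponentially many samples, but that Valiant's algorithm needs very few for two classes of formulas. We reprove all of their upper bounds, namely Theorems~1.4, 1.7 and~1.11 of~\cite{FYYZ25}. The largest saving is for random formulas, whose original analysis takes about 28 pages. Their lower bounds are separate results and are not treated here. Throughout, $\log$ is to base $2$.

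\subsection{Our results: formulas with small clause intersections}

Let $k,d,s$ be positive integers. In a \emph{$(k,d,s)$-CNF formula}, each clause consists of $k$ literals on distinct variables, no variable is in more than $d$ clauses, and no two clauses have more than $s$ variables in common.

\begin{theorem}\label{thm:bounded}
Suppose that for some integer $j\ge2$,
\begin{equation}\label{eq:condition}
  k\ \ge\ \log(4kd)+\frac kj+\frac{(j-1)s}{2}+(j-1).
\end{equation}
Then, from $T=O(k4^k\log\frac n\delta)$ samples and in time $O_k(n^k\log\frac n\delta)$, Valiant's algorithm learns any $(k,d,s)$-CNF formula exactly with probability at least $1-\delta$.
\end{theorem}

Substituting $j=\lceil k^{\eta/2}\rceil$, $j=\lceil\sqrt{2/\zeta}\,\rceil$ and $j=2$ gives the three cases below. The first is Theorem~1.4 of~\cite{FYYZ25}. The other two together give their Theorem~1.7, with the same coefficients of $\log d$.

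\begin{corollary}
Let $\eta,\zeta\in(0,1)$. The conclusion of Theorem~\ref{thm:bounded} holds in each of these cases:
\begin{enumerate}
\item $s\le k^{1-\eta}$ and $k\ge\log(4kd)+\frac32k^{1-\eta/2}+k^{\eta/2}$;
\item $s\le\zeta k$, $\zeta<\frac12$ and $k\ge\frac1{1-\sqrt{2\zeta}}\bigl(\log(4kd)+\sqrt{2/\zeta}\,\bigr)$;
\item $s\le\zeta k$ and $k\ge\frac2{1-\zeta}\log(8kd)$.
\end{enumerate}
\end{corollary}

\subsection{Our results: random formulas}

The random formula $\Phi(k,n,m)$ has $m$ clauses of $k$ literals each. All $km$ literals are independent and uniform among the $2n$ possibilities, so repetitions may occur. We take $m=\lfloor\alpha n\rfloor$ and call $\alpha$ the \emph{density}. For large $k$, the satisfiability threshold lies at density $2^k\ln2-O(1)$~\cite{DSS22}.

\begin{theorem}\label{thm:random}
Let $k\ge30$, $\gamma=(4k)^3/2^k$, $0<\alpha\le1/\gamma$ and $n\ge n_0(k)$. With probability at least $1-n^{-2}$, the formula $\Phi=\Phi(k,n,\lfloor\alpha n\rfloor)$ is satisfiable and has the following property. For every $\delta\in(0,1)$, from $T=O(kn^{\gamma}\log\frac n\delta)$ samples and in time $O_k(n^{k+\gamma}\log\frac n\delta)$, Valiant's algorithm learns $\Phi$ exactly with probability at least $1-\delta$.
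\end{theorem}

Theorem~1.11 of~\cite{FYYZ25} assumes $k\ge10^5$ and $\alpha\le2^{k-\widetilde O(k^{4/5})}$; the explicit bound in its proof is $\alpha\le2^{k-30k^{4/5}\log k}/(2^{10}\e^2k^8)$. It has $\exp(-\sqrt k)$ in place of $\gamma$, and $o(1/n)$ in place of $n^{-2}$. Since $\gamma\le\exp(-\sqrt k)$ for $k\ge30$, Theorem~\ref{thm:random} implies it. Theorem~\ref{thm:random} also answers the question in~\cite[Section~1.3]{FYYZ25} of reaching density $2^k/\mathrm{poly}(k)$.

\subsection{Related works and open problems}

\paragraph{Related works}
We know of no earlier proof of these learning bounds other than the one in~\cite{FYYZ25}. From that paper we keep the reduction to \emph{resilience} (Proposition~\ref{prop:valiant}), a property used before for pairwise constraints~\cite{BGS14,BCSV20}. We also keep two of its ideas: satisfying the few clauses that overlap the target variables heavily, which are counted by inclusion--exclusion, and treating target variables like high-degree ones.

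The closure of the high-degree variables in Section~\ref{sec:closure} is a variant of the bad-variable process of Galanis, Goldberg, Guo and Yang~\cite{GGGY21}. They also bounded its components and applied the local lemma after conditioning on it; see~\cite{CF14,HWY23,CLW25} for related processes. Closest to our use of the closure is the sampler of He, Li and Yang~\cite{HLY26} for densities up to $2^k/k^{16}$. It updates a whole component at once and tests the proposed values one clause at a time. Lemma~\ref{lem:pinning} can be read as a lower bound for such an update. Comparing a formula with the clauses that avoid a given set of variables is standard in work on the local lemma~\cite{EL75,HSS11}. Our induction on component sizes follows an idea of Aizenman and Lebowitz~\cite{AL88}, and the use of Hall's theorem to satisfy clauses goes back at least to Tovey~\cite{Tov84}.

Hall's theorem is the only result that we use without proof.

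\paragraph{Open problems}
We do not settle the question from~\cite{FYYZ25} of whether $n^{o(1)}$ samples suffice for random formulas with $k$ fixed. One may also ask whether Theorem~\ref{thm:random} extends to densities of order $2^k(\log k)/k$, where solutions can now be sampled efficiently~\cite{GSZ26}.

\section{Technical overview}

We write $\vbl(c)$ for the set of variables of a clause $c$, and say that $c$ \emph{lies in} $U$ if $\vbl(c)\subseteq U$. Clauses are counted with multiplicity. The degree $\deg(v)$ is the number of occurrences of $v$ in the formula, and $\deg(U)=\sum_{v\in U}\deg(v)$. The restriction of an assignment $X$ to $U$ is $X_U$. A partial assignment \emph{satisfies} a clause if it makes one of its literals true.

The following is an equivalent form of~\cite[Definition~2.1]{FYYZ25}.

\begin{definition}[Resilience]
A satisfiable formula $\Phi$ is \emph{$\theta$-resilient} if
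\[
  \Pr_{X\sim\mu_\Phi}[X_S=Y_S]\ge\theta
  \qquad\text{for every solution $Y$ and every set $S$ of $k$ variables.}
\]
\end{definition}

\subsection{From resilience to sample complexity}

\begin{proposition}[{\cite[Proposition~2.2]{FYYZ25}}]\label{prop:valiant}
If $\Phi$ is $\theta$-resilient and $T\ge\theta^{-1}(k\ln(2n)+\ln\frac1\delta)$, then Valiant's algorithm learns $\Phi$ exactly with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Call an assignment of $k$ variables \emph{feasible} if it extends to a solution. Except with probability $(2n)^k\e^{-\theta T}\le\delta$, each feasible assignment is seen in some sample. In that case the output accepts $x$ if and only if $x_S$ is feasible for every $k$-set $S$. Every solution passes this test. If $x$ violates a clause $c$ of $\Phi$, it fails the test at any $S\supseteq\vbl(c)$.
\end{proof}

\subsection{Proving resilience}

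The proof in~\cite{FYYZ25} fixes the variables of $S$ one at a time and bounds each conditional marginal. For random formulas, it does so by revealing part of a random solution adaptively, proving a tail bound for the component that remains, and peeling that component by its degree-one variables.

We need none of these steps. We enlarge $S$ to a deterministic set $W$ and bound the probability of the smaller event $X_W=Y_W$ all at once. Because $Y$ is a solution, $Y_W$ already satisfies every clause that lies in $W$, however those clauses overlap. We choose $W$ so that every clause that meets $W$ and is not satisfied by $Y_W$ keeps many free variables of low degree. The local lemma then charges a factor $\frac12$ for each variable of $W$, and a factor close to $1$ for each clause that meets $W$ (Lemma~\ref{lem:pinning}).

When clause intersections are small, $W$ is $S$ together with fewer than $j$ further variables. For a random formula, $W$ consists of at most $k$ components of a closure of $S$ and the high-degree variables. Paying $2^{-|W|}$ may look wasteful, since $|W|$ can be of order $\log n$. But with a degree cutoff $d$ of order $2^k/k$, a component has only $O(\frac kd\log n)$ variables, so the price is $n^{-\mathrm{poly}(k)/2^k}$. This size bound comes from a single inequality that controls degrees and expansion together. It replaces the six structural properties used in~\cite{FYYZ25}.

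\section{Resilience in the local lemma regime}

Theorem~\ref{thm:bounded} follows from Proposition~\ref{prop:valiant} and the next lemma.

\begin{lemma}\label{lem:bounded}
Under condition~\eqref{eq:condition}, every $(k,d,s)$-CNF formula is satisfiable and $4^{-k-1}$-resilient.
\end{lemma}

We first develop a general bound, which will also serve for random formulas. In the next two subsections, $d\ge1$ may be any real number.

\subsection{Preliminaries: the local lemma}

Let $\PP$ denote probability over an assignment $Z$ chosen uniformly among \emph{all} assignments. We identify a clause, or a set of clauses, with the event that $Z$ satisfies it. We recall the Lov\'asz local lemma together with its usual proof.

\begin{lemma}[\cite{EL75}]\label{lem:lll}
Consider a CNF formula in which every variable is in at most $d$ clauses, and every clause $c$ has at most $k$ variables and satisfies $\PP[\neg c]\le\frac1{4kd}$. For every set $F$ of its clauses and each of its clauses $c$, we have $\PP[F]>0$ and $\PP[\neg c\mid F]\le\frac1{2kd}$.
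\end{lemma}

\begin{proof}
Use induction on $|F|$. The chain rule and the induction hypothesis give $\PP[F]>0$. Let $F_1$ consist of the at most $kd$ clauses of $F$ that share a variable with $c$, and let $F_2=F\setminus F_1$. Then $\PP[F_1\mid F_2]\ge\frac12$. This is trivial if $F_1$ is empty, and otherwise follows from the hypothesis for $F_2$ and a union bound. As $c$ is independent of $F_2$,
\[
  \PP[\neg c\mid F]\le\frac{\PP[\neg c\mid F_2]}{\PP[F_1\mid F_2]}\le2\,\PP[\neg c]\le\frac1{2kd}.\qedhere
\]
\end{proof}

\subsection{A general lower bound for pinnings}

For $B\subseteq V$, call a clause $c$ \emph{$B$-short} if $|\vbl(c)\setminus B|<\log(4kd)$.

\begin{lemma}\label{lem:pinning}
Let $\Phi$ have at most $k$ literals per clause, and let $B\subseteq V$ contain all variables of degree greater than $d$.
\begin{enumerate}
\item[(a)] Any assignment of $B$ that satisfies all $B$-short clauses extends to a solution of $\Phi$.
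\item[(b)] Suppose that $\Phi$ is satisfiable. Let $\tau$ be an assignment of a set $W\subseteq B$ such that each $B$-short clause is satisfied by $\tau$ or lies in $B\setminus W$. Then
\[
  \Pr_{X\sim\mu_\Phi}[X_W=\tau]\ \ge\ 2^{-|W|-\deg(W)/(kd)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Substitute the assignment, and delete the satisfied clauses and the false literals. Each remaining clause has at least $\log(4kd)$ variables, all of degree at most $d$. So Lemma~\ref{lem:lll} applies to the remaining formula and shows that it is satisfiable.

(b) Let $F$ be the set of clauses with no variable in $W$, and put $q=(1-\frac1{2kd})^{\deg(W)}$. We claim that for every assignment $\rho$ of $B\setminus W$,
\begin{equation}\label{eq:compare}
  \PP[\Phi\mid Z_W=\tau,\ Z_{B\setminus W}=\rho]\ \ge\ q\cdot\PP[F\mid Z_W=\tau,\ Z_{B\setminus W}=\rho].
\end{equation}
If $\rho$ violates a clause that lies in $B\setminus W$, the right side is zero. Otherwise $\tau$ and $\rho$ together satisfy all $B$-short clauses, and Lemma~\ref{lem:lll} applies to the remaining formula as in (a). At most $\deg(W)$ clauses are missing from $F$. Adding them one at a time multiplies the conditional probability by at least $1-\frac1{2kd}$ each time, which proves~\eqref{eq:compare}.

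Now average~\eqref{eq:compare} over $\rho$. Since $F$ is independent of $Z_W$, we get $\PP[\Phi\mid Z_W=\tau]\ge q\,\PP[F]\ge q\,\PP[\Phi]$. By Bayes' rule, $\PP[Z_W=\tau\mid\Phi]\ge2^{-|W|}q$. Finally, $q\ge2^{-\deg(W)/(kd)}$ because $1-x\ge4^{-x}$ for $0\le x\le\frac12$.
\end{proof}

\subsection{Small intersections (Proof of Lemma~\ref{lem:bounded})}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Since $k\ge\log(4kd)$, the formula is satisfiable by Lemma~\ref{lem:lll}. Fix a solution $Y$ and a $k$-set $S$. Call a clause \emph{heavy} if it has more than $r=\frac kj+\frac{(j-1)s}2$ variables in $S$. By inclusion--exclusion, $j$ heavy clauses would cover more than $jr-\binom j2s=k$ variables of $S$. So at most $j-1$ clauses are heavy.

From each heavy clause choose a variable whose literal is true under $Y$, and let $W$ be $S$ together with the chosen variables. Then $Y_W$ satisfies all heavy clauses. By~\eqref{eq:condition}, every other clause has at least $k-r-(j-1)\ge\log(4kd)$ variables outside $W$, so it is not $W$-short. Also $|W|\le k+j-1\le2k$, and hence $\deg(W)\le2kd$. Lemma~\ref{lem:pinning}(b) with $B=W$ gives
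\[
  \Pr_{X\sim\mu_\Phi}[X_S=Y_S]\ \ge\ \Pr_{X\sim\mu_\Phi}[X_W=Y_W]\ \ge\ 2^{-2k-2}.\qedhere
\]
\end{proof}

\section{Resilience of random formulas}

Let $k,\gamma,\alpha$ be as in Theorem~\ref{thm:random}, and set $d=2^k/(8k)$. Then
\begin{equation}\label{eq:parameters}
  \log(4kd)=k-1,\qquad\gamma=\frac{8k^2}{d},\qquad d\ge16k,\qquad2k\alpha+4\le\frac d{2k}.
\end{equation}
In particular, a clause is $B$-short exactly when it has at most $k-2$ variables outside $B$. For a nonempty set $U\subseteq V$, let $m(U)$ be the number of clauses that lie in $U$, and let $L(U)=\log\frac n{2|U|}$. We choose $n_0(k)$ so that $\log n\ge2kd$ and $\sqrt n\ge2k\log n$ for all $n\ge n_0(k)$. Then
\begin{equation}\label{eq:L}
  d\le\tfrac12\log n\le L(U)\le\log n\qquad\text{whenever }1\le|U|\le k\log n.
\end{equation}

\subsection{Sparse formulas (Proof of Theorem~\ref{thm:random})}

We use only one property of the random formula.

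\begin{definition}[Sparse formula]
A formula with $k$ literals per clause is \emph{sparse} if every nonempty $U\subseteq V$ satisfies
\begin{equation}\label{eq:sparse}
  \deg(U)+\bigl((k-1)\,m(U)-|U|\bigr)L(U)\ \le\ \frac d{2k}\,|U|+2\log n.
\end{equation}
\end{definition}

If the clauses lying in $U$ form a tree that spans $U$, the coefficient of $L(U)$ is $-1$, and each independent cycle raises it by one. So for a small connected set, \eqref{eq:sparse} limits both the total degree and the number of cycles.

\begin{lemma}\label{lem:sparse}
The formula $\Phi(k,n,\lfloor\alpha n\rfloor)$ is sparse with probability at least $1-n^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:resilient}
For $n\ge n_0(k)$, every sparse formula is satisfiable and $n^{-\gamma}$-resilient.
\end{lemma}

These two lemmas and Proposition~\ref{prop:valiant} give Theorem~\ref{thm:random}. We prove the deterministic Lemma~\ref{lem:resilient} first.

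\subsection{The closure and its components}\label{sec:closure}

Fix a sparse formula and a set $S$ of at most $k$ variables. The \emph{seeds} are the variables of $S$ and the variables of degree greater than $d$. Start with $B$ equal to the set of seeds and with no clause marked, and repeat the following step for as long as possible:
\begin{center}
choose an unmarked $B$-short clause, mark it, and add its variables to $B$.
\end{center}
At any stage, the \emph{components} are the vertex sets of the connected components of the hypergraph on $B$ whose edges are the marked clauses. The final set $B$ is the \emph{closure} of $S$. At the end every $B$-short clause is marked, and therefore lies in one component.

\begin{lemma}\label{lem:components}
At every stage, every component $U$ satisfies $\deg(U)\le7\log n$ and $|U|\le\frac{7k}d\log n$.
\end{lemma}

\begin{proof}
Use induction on the number of steps. Initially the components are singletons. A step forms one new component, which is a union of at most $k$ old components and single variables, and leaves the others unchanged. The old components have size at most $\frac{7k}d\log n\le\log n$. So it suffices to prove the two bounds for a component $U$ with $|U|\le k\log n$, and for such a component~\eqref{eq:L} holds.

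Suppose that $U$ contains $h$ seeds and that $t$ marked clauses lie in it. These clauses connect $U$, so
\[
  z:=(k-1)t+1-|U|\ \ge\ 0.
\]
Each of them added at most $k-2$ variables to $B$. Hence $|U|\le h+(k-2)t$, which is the same as $t+1\le h+z$. Put $M=kd+\deg(U)+dz$. Since $h\le k+\deg(U)/d$, we obtain
\begin{equation}\label{eq:size}
  |U|\le k(t+1)\le k(h+z)\le\frac kd\,M.
\end{equation}
On the other hand, $m(U)\ge t$, so the coefficient of $L(U)$ in~\eqref{eq:sparse} is at least $z-1$. By~\eqref{eq:L}, \eqref{eq:sparse} and~\eqref{eq:size},
\[
  M\ \le\ kd+\deg(U)+zL(U)\ \le\ kd+\frac d{2k}|U|+3\log n\ \le\ kd+\frac M2+3\log n.
\]
Thus $M\le2kd+6\log n\le7\log n$. Both bounds follow, from $\deg(U)\le M$ and from~\eqref{eq:size}.
\end{proof}

\subsection{Resilience of sparse formulas (Proof of Lemma~\ref{lem:resilient})}

\begin{proof}[Proof of Lemma~\ref{lem:resilient}]
\emph{Satisfiability.} Let $B$ be the closure of the empty set. Suppose that some family of marked clauses in one component has more members than its set $U$ of variables. Then $1\le|U|\le\log n$ and $m(U)\ge|U|+1$. By~\eqref{eq:L}, the left side of~\eqref{eq:sparse} is at least $(|U|+4)L(U)\ge d|U|+2\log n$, a contradiction. Hall's theorem, applied in each component, therefore matches the marked clauses to distinct variables that they contain. Set each matched variable so as to satisfy its clause, and set the rest of $B$ arbitrarily. By Lemma~\ref{lem:pinning}(a), this assignment extends to a solution.

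\emph{Resilience.} Fix a solution $Y$ and a $k$-set $S$. Let $B$ be the closure of $S$, and let $W\supseteq S$ be the union of the at most $k$ components that meet $S$. Each $B$-short clause lies in $W$ or in $B\setminus W$, and in the first case $Y_W$ satisfies it. By Lemma~\ref{lem:components} and~\eqref{eq:parameters},
\[
  |W|+\frac{\deg(W)}{kd}\ \le\ \frac{7k^2+7}{d}\log n\ \le\ \gamma\log n.
\]
Lemma~\ref{lem:pinning}(b) now gives $\Pr_{X\sim\mu_\Phi}[X_S=Y_S]\ge\Pr_{X\sim\mu_\Phi}[X_W=Y_W]\ge n^{-\gamma}$.
\end{proof}

\subsection{Sparseness of random formulas (Proof of Lemma~\ref{lem:sparse})}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Fix a set $U$ of size $a\ge1$ and put $p=a/n$, so that $2^{L(U)}=1/(2p)$. Consider
\[
  R=2^{\deg(U)+(k-1)m(U)L(U)}.
\]
This is a product of independent factors, one per clause. If $N\sim\mathrm{Bin}(k,p)$ literals of a clause have their variable in $U$, then its factor is $2^N$ when $N<k$, and $2^k(2p)^{1-k}$ when $N=k$. The mean of this factor is at most
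\[
  \EE[2^N]+p^k\,2^k(2p)^{1-k}=(1+p)^k+2p\le(1+p)^{k+2}\le\e^{(k+2)p}\le2^{2kp}.
\]
There are at most $\alpha n$ clauses, so $\EE[R]\le2^{2k\alpha a}$.

If $U$ violates~\eqref{eq:sparse}, then $R>(2p)^{-a}\,2^{(2k\alpha+4)a}\,n^2$ by the last inequality in~\eqref{eq:parameters}. By Markov's inequality, this has probability at most $(p/8)^an^{-2}$. There are $\binom na\le(\e/p)^a$ sets of size $a$. So the formula fails to be sparse with probability at most $n^{-2}\sum_{a\ge1}(\e/8)^a<n^{-2}$.
\end{proof}

\end{document}
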